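\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\kl}[2]{\mathrm{KL}(#1\mid #2)}
\newcommand{\klest}[2]{\widehat{\mathrm{KL}}(#1\mid #2)}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\Net}{\mathcal N}
\newcommand{\osc}{\operatorname{osc}}

\title{Divergence Estimation and Structurally Aware Model Selection\\ for High-Dimensional Mixtures with Weakly Dependent Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structurally aware model selection counts subpopulations by checking that each fitted mixture component lies within a cutoff of the observations assigned to it. It needs an estimator of the Kullback--Leibler divergence and a value for the cutoff. We provide both for components with $D$ weakly dependent coordinates. We assume that coordinates take values in a finite set or in $[0,1]$, that the log density is Lipschitz in each coordinate, and that the conditional log odds ratios involving each coordinate are summable, with known bounds. The dependence graph is unknown and interactions may have any order. For finite-valued coordinates and large $D$, we prove that the minimax error for estimating the divergence from $n$ observations has order
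\[
D\{(\log D/n)^{1/2}+(\log n)^{-3}\}
\]
whenever this quantity lies between $1$ and $D$. On $[0,1]$ the same holds with $\log n/\log\log n$ in place of $\log n$. We then give a selection rule whose cutoff involves no misspecification level. With high probability it does not overestimate the number $K_o$ of components. Given $N$ observations and smallest weight $\pi_{\min}$, it finds $K_o$ once the divergences between components exceed a constant times the sum of two terms: the error above at $n=\pi_{\min}N/K_o$, and $\log(e/\pi_{\min})$. For two components, in the same range, no method can improve the order of the first term. These guarantees are statistical; the rule is an exhaustive search.
\end{abstract}

\section{Introduction}

Single-cell assays, genotyping panels and questionnaires record many coordinates per individual, and mixture models are a standard way to ask how many subpopulations such data contain. Likelihood-based answers are unreliable, because a misspecified component family is rewarded for using extra components (Miller and Dunson, 2019; Cai, Campbell and Broderick, 2021). Li and Huggins (2024) proposed a \emph{structurally aware} criterion, later extended by Li et al.\ (2026). It favors the smallest model in which every component is within a cutoff $\rho$ of its own observations. Their consistency theorem takes a consistent divergence estimator and a correct cutoff as given. In high dimensions they suggest treating weakly correlated coordinates as independent, and they choose the cutoff from labeled data or by a visual heuristic.

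Existing theory does not say what weak dependence makes possible. Without structural assumptions, entropy and divergence estimation need exponentially many observations in the dimension (Wu and Yang, 2016; Han et al., 2020). Better guarantees for entropy or density estimation use trees (Bravo-Hermsdorff et al., 2023), interactions of bounded order (Klivans and Meka, 2017), restrictions on the Markov graph (Vandermeulen, Tai and Aragam, 2024), or conditional sampling (Blanca et al., 2022). For the number of components, minimax results are available for Gaussian location mixtures (Gassiat and Naulet, 2026). Nonparametric results typically assume exact independence within components (Allman, Matias and Rhodes, 2009; Kwon and Mbakop, 2021) or treat the dimension as fixed (Aragam et al., 2020).

In this paper, we consider a nonparametric class of weakly dependent distributions on bounded product spaces, with no restriction on the graph or on the order of interactions. We find the minimax rate for divergence estimation in this class, up to constants. For finite-valued coordinates, error $\varepsilon D$ takes about $\varepsilon^{-2}\log D+\exp\{\Theta(\varepsilon^{-1/3})\}$ observations, and bounded error takes $\exp\{\Theta(D^{1/3})\}$. We then show that the same rate governs the separation at which subpopulations can be counted, and that a structurally aware rule attains it. The rule needs a bound on the dependence and smoothness of the components, but no parametric family and no labeled data. In particular, a fixed number of components with fixed weights, separated by a constant divergence per coordinate, can be counted from $O(\log D)$ observations. This holds even when their one-dimensional marginals coincide.

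The main new tool is a log-convexity principle for conditional expectations under random erasure of coordinates. It is analogous to the monotonicity under Gaussian convolution found by Klartag and Putterman (2023) for log-concave measures. We also use several known ideas: prediction in a random order (Uria, Murray and Larochelle, 2014), conditional maximal correlations (Peyre, 2010), sequential couplings (Marton, 1996; Samson, 2000), path counting in a random order (Nguyen and Onak, 2008), sieve likelihoods (Wong and Shen, 1995), one-sided inference for the number of components (Donoho, 1988), and random-sign lower bounds (Paninski, 2008).

\section{Setting and Motivation}

Let $\X$ be either a set of $q\ge2$ points with the discrete metric, or the interval $[0,1]$. Let $D\ge2$ and let $U$ be the uniform distribution on $\X^D$. All densities, including marginal densities $p(x_R)$ and conditional densities $p(x_i\mid x_R)$, are relative to uniform probability measures. We observe $N$ independent draws from $P_o=\sum_{k=1}^{K_o}\pi_{ok}P_{ok}$ and write $\pi_{\min}=\min_k\pi_{ok}>0$.

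Given a fitted mixture $G_\theta=\sum_k\pi_kF_{\phi_k}$ and an assignment of the observations to groups $X_k$, Li and Huggins use the loss
\begin{equation}\label{eq:loss}
\sum_k|X_k|\max(0,\hat{\mathcal D}_k-\rho),
\end{equation}
where $\hat{\mathcal D}_k$ estimates the divergence of the $k$th group from $F_{\phi_k}$.

A toy example shows what coordinatewise estimation misses. Fix a nonzero, mean-zero, $2$-Lipschitz function $\chi:\X\to[-1,1]$. Pair the coordinates in an unknown way, and let $P_\pm$ have density $\prod_{\{i,j\}}\{1\pm\tau\chi(x_i)\chi(x_j)\}$ for a small $\tau$. The divergence between these two subpopulations has order $\tau^2D$. Yet every coordinate of their mixture is uniform, so coordinatewise estimates suggest that the single component $U$ fits perfectly. Examining pairs would repair this example, but would miss its analogue for triples. We therefore allow interactions of every order.

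For a positive density $p$ and $i\ne j$, define the largest conditional log odds ratio
\[
\psi_{ij}=\sup\left|\log\frac{p(x_i,x_j,x_R)\,p(x_i',x_j',x_R)}{p(x_i,x_j',x_R)\,p(x_i',x_j,x_R)}\right|.
\]
The supremum is over all sets $R$ of other coordinates and all values of the arguments. Set $\psi_{ii}=0$ and fix any $\kappa>0$.

\begin{assumption}\label{as:weak}
The distribution has a positive density $p$ satisfying the following conditions:
\begin{itemize}
\item[(a)] \emph{Coordinatewise regularity:} $\log p$ is $\kappa$-Lipschitz in each coordinate.
\item[(b)] \emph{Weak dependence:} $\sum_j\psi_{ij}\le\kappa$ for every $i$.
\end{itemize}
\end{assumption}

Let $\W$ be the class of such distributions. Unless stated otherwise, $c,C,C_0,C_1,\ldots$ are positive constants depending only on $\kappa$ and $\X$.

The bound $\kappa$ need not be small. For example, a Markov chain with transition probabilities bounded below, run through the coordinates in any order, has geometrically decaying $\psi_{ij}$. Condition (b) also follows from the potential form of Dobrushin's condition. Let $\bar\psi_{ij}$ be defined like $\psi_{ij}$, but only with $R$ equal to all the other coordinates. Thus $\bar\psi_{ij}$ is the largest mixed second difference of $\log p$.

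\begin{proposition}\label{prop:dob}
If Assumption~\ref{as:weak}(a) holds and $\max_i\sum_j\bar\psi_{ij}\le\gamma<4$, then $\max_i\sum_j\psi_{ij}\le\gamma/(1-\gamma/4)$.
\end{proposition}

For an Ising model this is the usual condition $\max_i\sum_j|J_{ij}|<1$. For smooth densities on $[0,1]^D$, one has $\bar\psi_{ij}\le\sup|\partial_i\partial_j\log p|$.

\section{Structurally Aware Selection under Weak Dependence}

\subsection{A Sieve for the Components}

Let $\ell(n)=\log(n+16)$ if $\X$ is finite, and $\ell(n)=\log(n+16)/\log\log(n+16)$ if $\X=[0,1]$. Define
\[
r(n)=\Big(\frac{\log D}{n}\Big)^{1/2}+\frac1{\ell(n)^3},\qquad \eta_n=1+Dr(n).
\]
The method rests on the following approximation result.

\begin{theorem}\label{thm:sieve}
For each $n\ge1$ there is a finite set $\Net_n\subset\W$ such that
\[
\log|\Net_n|\le C_2\,n\eta_n,\qquad \sup_{P\in\W}\min_{G\in\Net_n}\kl PG\le C_2\,\eta_n .
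\]
\end{theorem}

To prove Theorem~\ref{thm:sieve}, we predict each coordinate from its predecessors in a random order. Keeping only the $s$ most influential coordinates costs $q^s$ parameters and gives error $O(1/s)$. We reach error $O(s^{-3})$ with $q^{O(s)}$ parameters by also keeping selected interactions among the next $O(s^3)$ coordinates, and by using the random order to break up the remaining interactions. Under a product measure this could be done by Fourier analysis. The log-convexity principle, Lemma~\ref{lem:convex}, takes its place.

\subsection{Method}

For a collection $Y$ of $n$ observations and a distribution $F$ with positive density $f$, define
\begin{equation}\label{eq:est}
\klest YF=\max_{G\in\Net_n}\frac1n\sum_{x\in Y}\log\frac{g(x)}{f(x)} .
\end{equation}
A rare subpopulation could hide in the average over a large group. We therefore apply the cutoff to every subgroup of a given size.

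\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For $n=1,\ldots,N$, set $\rho_n=C_0\{Dr(n)+\log(eN/n)\}$. Call a group of observations \emph{$n$-homogeneous} if some $G\in\Net_n$ satisfies $\klest YG\le\rho_n$ for all its subgroups $Y$ of size $n$.
\item Let $\hat K_n$ be the least number of $n$-homogeneous groups that partition the data.
\item Return $\hat K=\max_n\hat K_n$.
\end{enumerate}
Every group of at most $n$ observations is $n$-homogeneous, so $\hat K$ is well defined.

\section{Optimal Rates and Model Selection Consistency}

\subsection{Estimating the Divergence}

\begin{theorem}\label{thm:est}
Let $P\in\W$, let $F$ satisfy Assumption~\ref{as:weak}(a), and let $Y$ consist of $n$ independent draws from $P$. With probability at least $1-1/D$,
\[
|\klest YF-\kl PF|\le C\{1+Dr(n)\}.
\]
\end{theorem}

The groups in \eqref{eq:loss} need not follow distributions in $\W$, but the loss can still be estimated. When assignments are drawn from the fitted component probabilities, group $k$ has density $\pi_kf_{\phi_k}p_o/(\tilde\pi_kg_\theta)$, where $\tilde\pi_k$ is its probability. If $p_o$ were known, the natural estimate of its divergence from $F_{\phi_k}$ would be
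\begin{equation}\label{eq:oracle}
\hat{\mathcal D}_k=\frac1{|X_k|}\sum_{x\in X_k}\log\frac{p_o(x)}{g_\theta(x)}+\log\frac{N\pi_k}{|X_k|}.
\end{equation}

\begin{proposition}\label{prop:loss}
Suppose every $P_{ok}\in\W$ and $K_o\le K_{\max}\le N$. Let $n=\lceil N/K_{\max}\rceil$, and let $\hat p$ maximize the likelihood among equally weighted mixtures of $K_{\max}$ members of $\Net_n$, with repeats allowed. With probability at least $1-2e^{-N}$, replacing $p_o$ by $\hat p$ in \eqref{eq:oracle} changes the loss \eqref{eq:loss} by at most $CN(\eta_n+\log K_{\max})$. This holds simultaneously for all fitted mixtures with positive densities and weights, all assignments, and all $\rho$.
\end{proposition}

\subsection{Recovering the Number of Components}

\begin{theorem}\label{thm:select}
There are constants $C_0$ and $C$ such that Algorithm~1 has the following properties whenever every $P_{ok}\in\W$.
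\begin{itemize}
\item[(a)] $\hat K\le K_o$ with probability at least $1-e^{-D/2}$.
\item[(b)] Let $n=\lceil\pi_{\min}N/(2K_o)\rceil$. If
\[
\kl{P_{ok}}{P_{ol}}\ge C\{Dr(n)+\log(e/\pi_{\min})\}\qquad\text{for all }k\ne l,
\]
then $\hat K=K_o$ with probability at least $1-e^{-D/2}-K_oe^{-\pi_{\min}N/8}$.
\end{itemize}
\end{theorem}

Part (a) needs no separation and holds for every $N$, so larger datasets do not create spurious components. In part (b) the components may have different dependence graphs. The algorithm is not given $K_o$, $\pi_{\min}$ or the separation. The separation enters without being multiplied by the weight of a component, which is the benefit of working at the component level.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are constants $c,C$ such that the following hold whenever $D\ge C$ and $Dr(n)\ge1$. Put $\Delta=cD\min\{1,r(n)\}$.
\begin{itemize}
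\item[(a)] For every estimator of $\kl PU$ from $n$ observations, there is $P\in\W$ under which its error is at least $\Delta$ with probability at least $2/5$.
\item[(b)] Suppose $0<\pi\le1/2$ and $n=\lceil10\pi N\rceil$. Every estimator of $K_o$ from $N$ observations errs with probability at least $2/5$, either at the single component $U$, or at some two-component mixture $(1-\pi)U+\pi P$ with $P\in\W$ and $\min\{\kl PU,\kl UP\}\ge\Delta$.
\end{itemize}
\end{theorem}

Thus $Dr(n)$ is the minimax estimation rate whenever $1\le Dr(n)\le D$. Multiplying $n$ by a constant changes $r(n)$ by at most a constant factor. Hence, for two components and in this range, the term $Dr(n)$ in Theorem~\ref{thm:select}(b) is also optimal. We do not claim that the dependence on $K_o$ or the additive logarithm is optimal.

\section{Practical Considerations}

\subsection{Computation}

Algorithm~1 and the estimator \eqref{eq:est} search over exponentially large sets. They establish what the data can reveal. We have not shown that the rates are attainable in polynomial time, and we report no experiments.

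\subsection{Choosing $\kappa$}

The only tuning input is $\kappa$, which determines the sieve and $C_0$. Any valid upper bound gives the same rates. The constants in our proofs grow rapidly with $\kappa$ and have not been optimized.

\subsection{Unbounded Coordinates}

Correlated Gaussian coordinates on $\mathbb R$ have unbounded log odds ratios. The results therefore do not apply directly to the skew-normal simulation of Li and Huggins. They apply to densities restricted to a cube when the conditions of Proposition~\ref{prop:dob} hold.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37.
\item Aragam, B., Dan, C., Xing, E. and Ravikumar, P. (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. \emph{Ann. Statist.} 48.
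\item Blanca, A., Chen, Z., \v{S}tefankovi\v{c}, D. and Vigoda, E. (2022). Complexity of high-dimensional identity testing with coordinate conditional sampling. arXiv:2207.09102.
\item Bravo-Hermsdorff, G., Busa-Fekete, R., Ghavamzadeh, M., Mu\~noz Medina, A. and Syed, U. (2023). Private and communication-efficient algorithms for entropy estimation. arXiv:2305.07751.
\item Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{ICML}.
\item Donoho, D. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16.
\item F\"ollmer, H. (1982). A covariance estimate for Gibbs measures. \emph{J. Funct. Anal.} 46.
\item Gassiat, \'E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
\item Georgii, H.-O. (2011). \emph{Gibbs Measures and Phase Transitions}, 2nd ed. De Gruyter.
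\item Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48.
\item Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32.
\item Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{FOCS}.
\item Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. \emph{Ann. Statist.} 49.
\item Li, J. and Huggins, J. H. (2024). Structurally aware robust model selection for mixtures. arXiv:2403.00687.
\item Li, J., Nguyen, N., Lai, M., Paschalidis, I. and Huggins, J. H. (2026). Robust model selection for discovery of latent mechanistic processes. arXiv:2602.22062.
\item Marton, K. (1996). A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6.
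\item Miller, J. and Dunson, D. (2019). Robust Bayesian inference via coarsening. \emph{J. Amer. Statist. Assoc.} 114.
\item Nguyen, H. and Onak, K. (2008). Constant-time approximation algorithms via local improvements. \emph{FOCS}.
\item Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54.
\item Peyre, R. (2010). Tensorizing maximal correlations. arXiv:1004.1602.
\item Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28.
\item Uria, B., Murray, I. and Larochelle, H. (2014). A deep and tractable density estimator. \emph{ICML}.
\item Vandermeulen, R., Tai, W. M. and Aragam, B. (2024). Breaking the curse of dimensionality in structured density estimation. \emph{NeurIPS}.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23.
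\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62.
\end{list}}

\appendix

\section{Technical Lemmas}

Throughout this appendix $P\in\W$. Until Section~A.4, $X\sim P$, and norms and inner products are those of $L^2(P)$.

\subsection{Elementary Consequences of Weak Dependence}

\begin{itemize}
\item[(E1)] Integrating out coordinates preserves Assumption~\ref{as:weak}(a). Hence $e^{-\kappa}\le p(x_i\mid x_R)\le e^\kappa$.
\item[(E2)] The logarithm of $p(\cdot\mid x_j,x_R)/p(\cdot\mid x_j',x_R)$, as a function of $x_i$, has oscillation at most $\psi_{ij}$. Since both densities integrate to one, the ratio lies in $[e^{-\psi_{ij}},e^{\psi_{ij}}]$. Averaging over $x_j'$, so does $p(\cdot\mid x_j,x_R)/p(\cdot\mid x_R)$.
\item[(E3)] Let $\xi$ be a function of $(X_j,X_R)$ and $\xi'$ a function of $(X_l,X_R)$, both with conditional mean zero given $X_R$. Then $|\langle\xi,\xi'\rangle|\le(1-e^{-\psi_{jl}})\|\xi\|\|\xi'\|$.
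\end{itemize}
For (E3), note that by (E2) the conditional law of $(X_j,X_l)$ is a mixture of the product of its marginals, with weight $e^{-\psi_{jl}}$, and another law with the same marginals. Apply Cauchy--Schwarz to the second part.

\subsection{Random Erasure}

Fix a target coordinate and call it $0$. Label the others $1,\ldots,D-1$ so that $\psi_{01}\ge\psi_{02}\ge\cdots$. Then $\psi_{0l}\le\kappa/l$. Indices $j,l$ and sets $A,R$ refer to these other coordinates.

For $\alpha\in[0,1]^{D-1}$, write $R\sim\alpha$ if $R$ contains each $l$ independently with probability $\alpha_l$. For a bounded function $h$ and a vector $v\ge0$, define
\begin{gather*}
h_R=E(h\mid X_R),\qquad \nabla_lh_R=h_{R\cup\{l\}}-h_{R\setminus\{l\}},\\
\Phi_h(\alpha)=E_{R\sim\alpha}\|h_R\|^2,\qquad
\Lambda_h(\alpha,v)=E_{R\sim\alpha}\Big\|\sum_{l\in R}v_l\nabla_lh_R\Big\|^2 .
\end{gather*}
The function $\Phi=\Phi_h$ is affine in each $\alpha_l$, and $\partial_l\Phi=E\|\nabla_lh_R\|^2$. For $j\ne l$, put
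\[
R^\circ=R\setminus\{j,l\},\qquad \xi_j=\nabla_jh_{R^\circ},\qquad \xi_l=\nabla_lh_{R^\circ},\qquad \epsilon_{jl}=E\langle\xi_j,\xi_l\rangle .
\]

\begin{lemma}\label{lem:id}
With this notation,
\begin{gather}
\Lambda_h(\alpha,v)=\sum_lv_l^2\alpha_l\,\partial_l\Phi+\sum_{j\ne l}v_jv_l\alpha_j\alpha_l(\partial_j\partial_l\Phi+\epsilon_{jl}),\label{eq:id}\\
\partial_j\partial_l\Phi+2\epsilon_{jl}\ge0,\label{eq:pos}\\
|\epsilon_{jl}|\le\tfrac12e^{2\kappa}\psi_{jl}(\partial_j\Phi+\partial_l\Phi).\label{eq:eps}
\end{gather}
\end{lemma}

\begin{proof}
Let $\zeta=h_{R^\circ\cup\{j,l\}}-h_{R^\circ}$. Then $\langle\zeta,\xi_j\rangle=\|\xi_j\|^2$, $\langle\zeta,\xi_l\rangle=\|\xi_l\|^2$, and
\[
\partial_j\partial_l\Phi=E(\|\zeta\|^2-\|\xi_j\|^2-\|\xi_l\|^2).
\]
If $j,l\in R$, then $\nabla_jh_R=\zeta-\xi_l$ and $\nabla_lh_R=\zeta-\xi_j$. Their expected inner product is $\partial_j\partial_l\Phi+\epsilon_{jl}$, which gives \eqref{eq:id}. The left side of \eqref{eq:pos} equals $E\|\zeta-\xi_j-\xi_l\|^2$.

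Let $\varrho=1-e^{-\psi_{jl}}$. From $\|\xi_j\|^2=\langle\xi_j,\zeta-\xi_l\rangle+\langle\xi_j,\xi_l\rangle$ and (E3), we get $\|\xi_j\|\le\|\zeta-\xi_l\|+\varrho\|\xi_l\|$. Since $\nabla_jh_R$ is either $\xi_j$ or $\zeta-\xi_l$, in both cases $\|\xi_j\|\le\|\nabla_jh_R\|+\varrho\|\xi_l\|$. The same holds with $j$ and $l$ exchanged, so
\[
(1-\varrho)^2(\|\xi_j\|^2+\|\xi_l\|^2)\le\|\nabla_jh_R\|^2+\|\nabla_lh_R\|^2 .
\]
Now \eqref{eq:eps} follows from (E3), $\varrho\le\psi_{jl}$ and $1-\varrho\ge e^{-\kappa}$.
\end{proof}

We erase coordinates over time, lowering the erasure rate of each coordinate as its neighbors disappear. Given $a_l>0$, let $\alpha(t)$ solve
\begin{equation}\label{eq:ode}
\alpha_l(0)=1,\qquad \alpha_l'=-v_l\alpha_l,\qquad v_l=a_l\exp\Big(e^{2\kappa}\sum_j\psi_{jl}\alpha_j\Big).
\end{equation}
The solution stays in $(0,1]^{D-1}$, and $a_l\le v_l\le Ca_l$ with $C$ depending only on $\kappa$. For a set $A$, write $\alpha^A_l=\alpha_l1\{l\in A\}$. For bounded $f,h$ and $R\sim\alpha^A(t)$, orthogonality of conditional expectations gives
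\begin{equation}\label{eq:der}
-\frac{d}{dt}E\langle f_R,h_R\rangle=E\sum_{l\in R}v_l\langle\nabla_lf_R,\nabla_lh_R\rangle=E\Big\langle\sum_{l\in R}v_l\nabla_lf_R,\;h_R\Big\rangle .
\end{equation}

\begin{lemma}\label{lem:convex}
For every set $A$ and bounded $h$ with $h_A\ne0$, the function $\varphi(t)=\Phi_h(\alpha^A(t))$ is positive and log-convex.
\end{lemma}

\begin{proof}
Positivity holds because $R=A$ has positive probability. Differentiate $\varphi'=-\sum_lv_l\alpha_l^A\partial_l\Phi$ and use \eqref{eq:id}:
\[
\varphi''=\Lambda_h(\alpha^A,v)+\sum_l(-v_l')\alpha_l^A\partial_l\Phi-\sum_{j\ne l}v_jv_l\alpha_j^A\alpha_l^A\epsilon_{jl}.
\]
By \eqref{eq:ode}, $-v_l'\ge e^{2\kappa}v_l\sum_j\psi_{jl}v_j\alpha_j^A$. By \eqref{eq:eps} and symmetry, the first sum is therefore at least the second. So $\varphi''\ge\Lambda_h(\alpha^A,v)$. Cauchy--Schwarz in \eqref{eq:der} gives $(\varphi')^2\le\varphi\,\Lambda_h(\alpha^A,v)\le\varphi\varphi''$.
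\end{proof}

\subsection{Approximating One Conditional Density}

\begin{lemma}\label{lem:approx}
Let $\X$ have $q$ points and let $s\ge1$ be an integer. For each coordinate $i$ and set $A\not\ni i$, there is a family $\mathcal C_{i,A}$ of conditional densities, not depending on $P$, with
\[
\log|\mathcal C_{i,A}|\le Cs^3\log D+q^{Cs}
\]
and the following property. If $A$ is the set of predecessors of $i$ in a uniformly random order, then for every $P\in\W$,
\[
E_A\min_{\tilde p\in\mathcal C_{i,A}}E_P\log\frac{p(X_i\mid X_A)}{\tilde p(X_i\mid X_A)}\le\frac C{s^3}.
\]
Here $C$ depends only on $\kappa$. For $\X=[0,1]$, the same holds with $q$ replaced by $2s$.
\end{lemma}

\begin{proof}
Relabel as in Section~A.2, with $i$ as coordinate $0$, and take $a_l=(l/s)^{1/2}$ in \eqref{eq:ode}. In Steps 1--4, $\X$ is finite. Fix a value $x_0$ and let $f=p(x_0\mid X_1,\ldots,X_{D-1})$, so that $f_R=p(x_0\mid X_R)$. By (E1) and (E2), $\|\nabla_lf_R\|\le e^\kappa\psi_{0l}$ for every $R$.

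\textbf{Step 1: the approximating space.} Let $\mathcal S$ be the family of sets $S$ with $\sum_{l\in S}a_l\le20s$. Each lies in $\{1,\ldots,400s^3\}$. Each has at most $10s$ elements, since $\sum_{l\le m}l^{1/2}\ge\frac23m^{3/2}$. Comparison with an integral gives $\sum_le^{-\lambda a_l}\le2s/\lambda^2$ for $\lambda>0$. Hence
\[
|\mathcal S|\le e^{20s}\prod_l(1+e^{-a_l})\le e^{22s}.
\]
Since $\alpha_l(1)\le e^{-a_l}$, Markov's inequality gives, for $R\sim\alpha^A(1)$,
\begin{equation}\label{eq:rare}
\Pr(R\notin\mathcal S)\le e^{-10s}\prod_l(1+e^{-a_l/2})\le e^{-2s}.
\end{equation}
Let $\mathcal V_A$ be the span of all functions of $X_S$ with $S\in\mathcal S$ and $S\subset A$. Its dimension is at most $e^{22s}q^{10s}\le q^{42s}$.

\textbf{Step 2: the residual.} Let $h$ be $f_A$ minus its orthogonal projection on $\mathcal V_A$, and suppose $h\ne0$. Then $h_R=0$ whenever $R\subset A$ and $R\in\mathcal S$. By \eqref{eq:rare}, $\Phi_h(\alpha^A(1))\le e^{-2s}\|h\|^2$. Lemma~\ref{lem:convex} therefore gives
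\[
\Phi_h(\alpha^A(t))\le e^{-2st}\|h\|^2\qquad(0\le t\le1).
\]
The quantity $E\langle f_R,h_R\rangle$ equals $\|h\|^2$ at $t=0$ and is at most $e^{\kappa-s}\|h\|$ at $t=1$. Integrating \eqref{eq:der} and applying Cauchy--Schwarz yields
\begin{equation}\label{eq:res}
\|h\|\le e^{\kappa-s}+\int_0^1e^{-st}\Lambda_f(\alpha^A(t),v(t))^{1/2}\,dt .
\end{equation}
This is trivially true if $h=0$.

\textbf{Step 3: averaging over the order.} The set $A$ can be generated by drawing $u$ uniformly from $[0,1]$ and including each $l$ independently with probability $u$. The path \eqref{eq:ode} does not depend on $A$. So at each fixed time,
\[
E_A\Lambda_f(\alpha^A,v)=\int_0^1\Lambda_f(u\alpha,v)\,du .
\]
Apply Lemma~\ref{lem:id} to $f$ at the point $u\alpha$. In \eqref{eq:id}, bound $\partial_j\partial_l\Phi+\epsilon_{jl}$ by $\partial_j\partial_l\Phi+3|\epsilon_{jl}|$, which is symmetric and is nonnegative by \eqref{eq:pos}. Using $2v_jv_l\le v_j^2+v_l^2$ and $u\alpha_l\le1$,
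\[
\Lambda_f(u\alpha,v)\le\sum_lv_l^2\Big\{\partial_l\Phi+\sum_{j\ne l}u\alpha_j\partial_j\partial_l\Phi+3\sum_{j\ne l}|\epsilon_{jl}|\Big\}.
\]
The first two terms in braces form the derivative of $u\,\partial_l\Phi(u\alpha)$ with respect to $u$. They integrate to $\partial_l\Phi(\alpha)\le e^{2\kappa}\psi_{0l}^2$. By (E3), $|\epsilon_{jl}|\le e^{2\kappa}\psi_{jl}\psi_{0j}\psi_{0l}$. Since $v_l^2\psi_{0l}\le C/s$,
\[
E_A\Lambda_f(\alpha^A,v)\le\frac Cs\sum_l\Big(\psi_{0l}+3\sum_j\psi_{jl}\psi_{0j}\Big)\le\frac Cs .
\]
Minkowski's inequality in \eqref{eq:res} now gives $E_A\|h\|^2\le C/s^3$.

\textbf{Step 4: discretization.} Clip the projection of $f_A$ to $[e^{-\kappa},e^\kappa]$ and round it down to the grid $e^{-\kappa}+s^{-2}\mathbb Z$. The result $\tilde f$ satisfies $E_A\|f_A-\tilde f\|^2\le C/s^3$. Do this for each $x_0$, and put $\tilde p=\tilde f/Z$, where $Z$ is the average of $\tilde f$ over $x_0$. By $\log y\le y-1$, with integrals over $x_0$,
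\[
\int f_A\log\frac{f_A}{\tilde p}=\int f_A\log\frac{f_A}{\tilde f}+\log Z\le\int\frac{(f_A-\tilde f)^2}{\tilde f}\le e^\kappa\int(f_A-\tilde f)^2 .
\]
This proves the error bound.

Let $\mathcal C_{i,A}$ contain everything obtainable in this way. The space $\mathcal V_A$ is determined by $A$ and a ranked list of at most $400s^3$ coordinates. Each $\tilde f$ is determined by the signs of at most $L=Cs^2q^{400s^3}$ affine functions on $\mathcal V_A$, one for each grid level and each value of the listed coordinates. There are at most $(L+1)^{\dim\mathcal V_A}$ sign patterns. Therefore
\[
\log|\mathcal C_{i,A}|\le400s^3\log D+q^{42s+1}\log(L+1)\le400s^3\log D+q^{Cs}.
\]

\textbf{Step 5: continuous coordinates.} Let $J=\{1,\ldots,\min(s^3,D-1)\}$. By (E2) and the bound of the divergence by the $\chi^2$ divergence, dropping coordinate $l$ from the conditioning set raises the expected log loss by at most $(e^{\psi_{0l}}-1)^2$. So replacing $A$ by $A\cap J$ costs at most $C\sum_{l>s^3}\psi_{0l}^2\le C/s^3$.

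Divide each coordinate in $J\cup\{0\}$ into $(s^3+1)^2\le(2s)^6$ equal bins. Averaging over cells changes the log density of any subvector by at most $\kappa/(s^3+1)$. Hence the binned distribution satisfies Assumption~\ref{as:weak} with $5\kappa$, and its conditional log densities are within $2\kappa/s^3$ of the original ones. Apply Steps 1--4 to it, noting that the induced order on $J\cup\{0\}$ is uniform. Specifying $J$ adds at most $s^3\log D$ to the log cardinality.
\end{proof}

\subsection{The Divergence Is Almost a Squared Metric}

\begin{lemma}\label{lem:metric}
There is $C_1\ge1$ such that, for $P,G\in\W$ and any $\mu$ with bounded log density,
\begin{align}
\kl PG&\le C_1\{\kl\mu P+\kl\mu G\},\label{eq:m1}\\
\kl\mu G&\le C_1\{\kl\mu P+\kl PG\}.\label{eq:m2}
\end{align}
Consequently $\kl PG\le C_1\kl GP$, and
\begin{equation}\label{eq:mgf}
\int(pg)^{1/2}\le e^{-\kl PG/(2C_1)},\qquad\int p\,(p/g)^{1/C_1}\le e^{\kl PG}.
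\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma_i(x)$ be the $L^2(\X)$ distance between $p(\cdot\mid x_{<i})$ and $g(\cdot\mid x_{<i})$, and let $\Gamma=\sum_i\gamma_i^2$. We first show that
\begin{equation}\label{eq:tr}
|(E_\mu\Gamma)^{1/2}-(E_P\Gamma)^{1/2}|\le C\,\kl\mu P^{1/2}.
\end{equation}
Let $\Psi$ and $\Psi'$ be the matrices $(\psi_{ij})$ of $P$ and $G$. They are symmetric, so their operator norms are at most $\kappa$. Put $b(x)=2e^\kappa(\Psi+\Psi')\gamma(x)$. By (E1) and (E2),
\begin{equation}\label{eq:self}
\Gamma(x)-\Gamma(y)\le2\sum_i\gamma_i(x)|\gamma_i(x)-\gamma_i(y)|\le\sum_jb_j(x)1\{x_j\ne y_j\},
\end{equation}
and $|b(x)|^2\le C\Gamma(x)$.

Fix an order $\prec$. Let $\Psi_\prec$ have entries $\psi_{ij}1\{j\prec i\}$, and let $M_\prec=\sum_{m\ge0}\Psi_\prec^m$, a finite sum. Generate $X\sim\mu$ and $Y\sim P$ in this order, at each step maximally coupling $\mu_i=\mu(\cdot\mid X_{\prec i})$ with $p_i'=p(\cdot\mid Y_{\prec i})$. Write $p_i=p(\cdot\mid X_{\prec i})$ and $\delta_i=1\{X_i\ne Y_i\}$. By (E2), $|\log(p_i/p_i')|\le(\Psi_\prec\delta)_i$. Given its own past, the future of either vector is independent of the past of the other. Hence
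\begin{align*}
E(\delta_i\mid X,Y_{\prec i})&=(1-p_i'/\mu_i)_+(X_i)\le\omega_i+(\Psi_\prec\delta)_i,&\omega_i&=(1-p_i/\mu_i)_+(X_i),\\
E(\delta_i\mid Y,X_{\prec i})&=(1-\mu_i/p_i')_+(Y_i)\le\omega_i'+(\Psi_\prec\delta)_i,&\omega_i'&=(1-\mu_i/p_i)_+(Y_i).
\end{align*}
It follows that $E(\delta\mid X)\le M_\prec\omega$ and $E(\delta\mid Y)\le M_\prec E(\omega'\mid Y)$ entrywise. Also
\[
\int\frac{(\mu_i-p_i)^2}{\max(\mu_i,p_i)}\le4\int(\mu_i^{1/2}-p_i^{1/2})^2\le4\,\kl{\mu_i}{p_i}.
\]
Since $p_i'\le e^\kappa p_i$, the chain rule bounds both $E|\omega|^2$ and $E|\omega'|^2$ by $4e^\kappa\kl\mu P$.

Now choose the order uniformly at random. A given path with $m$ steps is decreasing with probability at most $1/(m+1)!$. Expand $M_\prec$ into paths and apply Minkowski's inequality in each entry. For any fixed $b\ge0$ this gives
\[
(E|M_\prec^\top b|^2)^{1/2}\le\Big|\sum_{m\ge0}\frac{\Psi^mb}{\{(m+1)!\}^{1/2}}\Big|\le C|b| .
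\]
Each of $X$ and $Y$ is independent of the order. By \eqref{eq:self} and Cauchy--Schwarz,
\[
E_\mu\Gamma-E_P\Gamma\le E\{b(X)^\top M_\prec\omega\}\le C\{E_\mu\Gamma\cdot\kl\mu P\}^{1/2}.
\]
Likewise $E_P\Gamma-E_\mu\Gamma\le C\{E_P\Gamma\cdot\kl\mu P\}^{1/2}$. These two bounds imply \eqref{eq:tr}.

Return to the natural order, and let $\mu_i,p_i,g_i$ be the conditional densities given $x_{<i}$. By (E1) and the triangle inequality for the Hellinger distance,
\[
e^{-\kappa}\kl{p_i}{g_i}\le\gamma_i^2\le8e^\kappa\{\kl{\mu_i}{p_i}+\kl{\mu_i}{g_i}\}.
\]
So $\kl PG\le e^\kappa E_P\Gamma$ and $E_\mu\Gamma\le8e^\kappa\{\kl\mu P+\kl\mu G\}$. With \eqref{eq:tr}, this proves \eqref{eq:m1}. The case $\mu=P$ also gives $E_P\Gamma\le8e^\kappa\kl PG$.

By the variational formula for the divergence,
\[
\kl{\mu_i}{g_i}\le2\,\kl{\mu_i}{p_i}+\log\int p_i^2/g_i\le2\,\kl{\mu_i}{p_i}+e^\kappa\gamma_i^2 .
\]
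Summing gives $\kl\mu G\le2\,\kl\mu P+e^\kappa E_\mu\Gamma$, and \eqref{eq:tr} proves \eqref{eq:m2}.

Taking $\mu=G$ in \eqref{eq:m1} compares the two directions of the divergence. Taking $\mu\propto(pg)^{1/2}$ in \eqref{eq:m1} gives the first bound in \eqref{eq:mgf}. For $\mu\propto p(p/g)^{1/C_1}$, the logarithm of the second integral is $\{\kl\mu G-\kl\mu P\}/C_1-\kl\mu P$, which is at most $\kl PG$ by \eqref{eq:m2}.
\end{proof}

\section{Proofs}

\subsection{Notation}

For $P,G\in\W$ and a collection $Y$ of $n$ independent draws from $P$, let $L_Y(G)=n^{-1}\sum_{x\in Y}\log\{p(x)/g(x)\}$. By \eqref{eq:mgf} and Markov's inequality, for each $t>0$,
\begin{equation}\label{eq:dev}
C_1^{-1}\kl PG-2t\le L_Y(G)\le C_1\{\kl PG+t\}
\end{equation}
with probability at least $1-2e^{-nt}$. We write $\osc_j$ for the largest change in a function when only coordinate $j$ changes.

\subsection{Proof of Theorem~\ref{thm:sieve}}

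For an order with predecessor sets $A_i$ and any choices $\tilde p_i\in\mathcal C_{i,A_i}$, the product $\nu=\prod_i\tilde p_i$ is a density. By the chain rule and Lemma~\ref{lem:approx}, every $P\in\W$ has such a $\nu$ with $\kl P\nu\le CD/s^3$. The logarithm of the number of these densities is at most $D\log D+D(Cs^3\log D+q^{Cs})$, where $q$ stands for $2s$ in the continuous case.

Take the largest integer $s$ with $s^3\le(n/\log D)^{1/2}$ and $s\le c\ell(n)$, where $c$ is small enough that $q^{Cs}\le(n+16)^{1/2}$. If $s\ge1$, the approximation error is at most $CDr(n)$ and the log cardinality is at most $CD(n\log D)^{1/2}\le Cn\eta_n$. Otherwise $r(n)$ is bounded below, and the single density $\nu=1$ has the same properties, since $\kl PU\le\kappa D$.

It remains to replace each $\nu$ by members of $\W$. Let $\eta=C\eta_n\ge1$ bound the approximation error. Suppose $P_1,\ldots,P_M\in\W$ satisfy $\kl{P_j}\nu\le\eta$ and $\int(p_jp_l)^{1/2}\le e^{-10\eta}$ for $j\ne l$. We claim that $M<e^{5\eta}$.

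If not, keep $M=\lceil e^{5\eta}\rceil$ of them. The sets $B_j=\{p_j>p_l\text{ for all }l\ne j\}$ are disjoint, and $P_j(B_j)\ge1-Me^{-10\eta}\ge1/2$. Some $j$ has $\nu(B_j)\le1/M$. Data processing gives $\eta\ge\frac12\log M-\log2>\eta$, a contradiction.

For each $\nu$ choose a maximal such family, and let $\Net_n$ be their union. This adds at most $5\eta$ to the log cardinality. By maximality, every $P\in\W$ has some $G\in\Net_n$ with $\int(pg)^{1/2}>e^{-10\eta}$. Then \eqref{eq:mgf} gives $\kl PG\le20C_1\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Apply \eqref{eq:dev} to all $G\in\Net_n$ with $t=(C_2+1)\eta_n$. Since $n\eta_n\ge n+0.8D$, the failure probability is at most $2e^{-n\eta_n}\le1/(2D)$. Otherwise $|\min_GL_Y(G)|\le C\eta_n$. Now
\[
\klest YF=\frac1n\sum_{x\in Y}\log\frac{p(x)}{f(x)}-\min_{G\in\Net_n}L_Y(G).
\]
Because $|\log(p/f)|\le2\kappa D$, Hoeffding's inequality puts the average within $CD(\log D/n)^{1/2}$ of $\kl PF$, except with probability $1/(2D)$. \qed

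\subsection{Proof of Theorem~\ref{thm:select}}

Condition on the true labels, and call a subgroup \emph{pure} if all its observations come from one component. Let $t_n=Dr(n)+\log(eN/n)\ge\eta_n$. There are at most $\binom Nn\le e^{nt_n}$ pure subgroups of size $n$. Apply \eqref{eq:dev} with $t=(C_2+2)t_n$ to each of them, each $G\in\Net_n$ and each $n$. The total failure probability is at most
\[
\sum_{n=1}^N2e^{-nt_n}\le\sum_{n\ge1}2e^{-n-0.8D}\le e^{-D/2}.
\]
Otherwise, every pure $Y$ of size $n$ has $|\min_{G'}L_Y(G')|\le Ct_n$. Since $\klest YG=L_Y(G)-\min_{G'}L_Y(G')$, for $Y$ from component $k$ and all $G\in\Net_n$ we obtain
\begin{equation}\label{eq:sand}
c\,\kl{P_{ok}}G-Ct_n\le\klest YG\le C\{\kl{P_{ok}}G+t_n\}.
\end{equation}

\textbf{Proof of part (a).} Choose $G\in\Net_n$ with $\kl{P_{ok}}G\le C_2\eta_n$. If $C_0$ is large enough, \eqref{eq:sand} shows that the observations from component $k$ form an $n$-homogeneous group. So $\hat K_n\le K_o$ for all $n$.

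\textbf{Proof of part (b).} By Chernoff's bound, every component has at least $\pi_{\min}N/2$ observations, except with probability $K_oe^{-\pi_{\min}N/8}$. Take $n$ as in the statement, and suppose fewer than $K_o$ $n$-homogeneous groups partition the data. Each component places at least $n$ observations in some group, and two components $k\ne l$ do so in the same group.

Let $G$ witness the homogeneity of that group. By \eqref{eq:sand}, both $\kl{P_{ok}}G$ and $\kl{P_{ol}}G$ are at most $Ct_n$. Lemma~\ref{lem:metric} gives
\[
\kl{P_{ok}}{P_{ol}}\le C_1\{\kl{P_{ok}}G+C_1\kl{P_{ol}}G\}\le Ct_n .
\]
Since $K_o\le1/\pi_{\min}$, we have $\log(eN/n)\le2\log(e/\pi_{\min})$. This contradicts the separation condition when its constant is large enough. Hence $\hat K\ge\hat K_n\ge K_o$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a random $P\in\W$ with two properties. First, $\kl PU\ge cD\min\{1,r(n)\}$ always. Second, the marginal law $\bar P_n$ of $n$ draws from $P$ is within $1/10$ of $U^{\otimes n}$ in total variation.

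\textbf{Construction.} Take integers $1\le m\le D/2$ and $1\le w\le D/16$. Fix $B=\lfloor D/(2m)\rfloor$ disjoint blocks $T_b$ of $m$ coordinates, and call the remaining coordinates inputs. Let $h_b:\X^m\to[-1,1]$ be independent, identically distributed random functions. We require each to have mean zero and mean square at least $c$, and to be $Cm$-Lipschitz in each coordinate.

Independently of these functions, build sets $\mathcal E_1,\ldots,\mathcal E_B$, each consisting of $w$ disjoint pairs of inputs. Choose the pairs one at a time, uniformly among inputs that have been used fewer than $8w$ times and do not yet appear in the current set. There are at most $wD$ uses in total, so at least $D/4$ inputs are always available. Any given pair is therefore chosen with conditional probability at most $C/D^2$. For a small constant $c_0\le1/2$, set
\[
u_b=\sum_{\{i,j\}\in\mathcal E_b}\chi(x_i)\chi(x_j),\qquad \tau=\frac{c_0}{mw},\qquad p(x)=\prod_{b=1}^B\{1+\tau h_b(x_{T_b})u_b\}.
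\]
This is a density, under which the inputs are uniform and the blocks are independent given the inputs.

\textbf{Membership in $\W$.} If $|\xi|\le1/2$, bilinear interpolation bounds the mixed difference of $\log(1+\xi)$ in coordinates $i,j$ by twice that of $\xi$ plus $4\osc_i\xi\,\osc_j\xi$. So the $b$th factor contributes to $\bar\psi_{ij}$ at most
\begin{itemize}
\item $C\tau w$, if $i,j\in T_b$;
\item $C\tau$, if one is in $T_b$ and the other appears in $\mathcal E_b$, or if $\{i,j\}\in\mathcal E_b$;
\item $C\tau^2$, if they appear in different pairs of $\mathcal E_b$;
\end{itemize}
and nothing otherwise. Each input appears in at most $8w$ factors, so every row sum of $(\bar\psi_{ij})$ is at most $Cc_0$. The coordinatewise Lipschitz constants of $\log p$ are also at most $Cc_0$. By Proposition~\ref{prop:dob}, $P\in\W$ for small $c_0$.

\textbf{The two divergences.} The terms of $u_b$ are orthogonal, and $(1+\xi)\log(1+\xi)\ge\xi+\xi^2/3$ for $|\xi|\le1/2$. Hence
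\begin{equation}\label{eq:gap}
\kl PU\ge cB\tau^2w\ge cD/(m^3w).
\end{equation}
Next apply the chain rule to $\bar P_n$, revealing the inputs and then the blocks in turn. By convexity, also revealing $\mathcal E_1,\ldots,\mathcal E_{b-1}$ can only increase the $b$th term. Bounding that term by the $\chi^2$ divergence and averaging over the inputs gives
\begin{equation}\label{eq:chi}
\kl{\bar P_n}{U^{\otimes n}}\le\sum_{b=1}^BE\big\{(1+\tau^2\langle h_b,h_b'\rangle\langle u_b,u_b'\rangle)^n-1\big\}.
\end{equation}
Here inner products are under the uniform law, and $(h_b',\mathcal E_b')$ is a conditionally independent copy given the earlier sets. Note that $0\le\langle u_b,u_b'\rangle\le|\mathcal E_b\cap\mathcal E_b'|$.

\textbf{The first term of $r(n)$.} We may assume $n\le D^{1/2}$, since otherwise $(\log D/n)^{1/2}\le C\ell(n)^{-3}$. Take $m=1$, $h_b=\chi$ and $w=\lceil(n/\log D)^{1/2}\rceil$. Then $e^{n\tau^2}\le D^{1/4}$ and $w^2\le CD^{1/2}$. Given $\mathcal E_b'$, each successive pair of $\mathcal E_b$ lies in it with conditional probability at most $Cw/D^2$. So each term of \eqref{eq:chi} is at most
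\[
(1+CwD^{-7/4})^w-1\le CD^{-5/4}.
\]
Meanwhile \eqref{eq:gap} is at least $cD\min\{1,(\log D/n)^{1/2}\}$.

\textbf{The second term of $r(n)$.} Take $w=1$ and $m=M+1$. We partition $\X^M$ into cells of measure at most $n^{-2}$ and give the cells independent random signs. Set $h_b(y,z)=\chi(y)\sigma(z)\omega(z)$, where $\sigma(z)$ is the sign of the cell containing $z$.

If $\X$ is finite, the cells are points, $\omega=1$, and $M$ is the least positive integer with $2^M\ge n^2$.

If $\X=[0,1]$, let $M$ be the least power of two with $M^{M/2}\ge n^2$. Let $H$ be an $M\times M$ Hadamard matrix, so its entries are $\pm1$ and $|\det H|=M^{M/2}$. The cells are the preimages of unit lattice cubes under $H$, and
\[
\omega(z)=\min\big\{1,\;4M\min_l\operatorname{dist}((Hz)_l,\mathbb Z)\big\}.
\]
Since $\omega$ vanishes where cells meet, $\sigma\omega$ is $4M$-Lipschitz in each coordinate. Each $(Hz)_l$ is uniform modulo one, so $\omega=1$ with probability at least $1/2$.

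In both cases $h_b$ has the required properties and $m\le C\ell(n)$. The condition $Dr(n)\ge1$ implies $\ell(n)\le CD^{1/3}$, so $m\le D/2$ for large $D$. The variable $\langle h_b,h_b'\rangle$ is a sum of independent signs whose squared coefficients total at most $n^{-2}$. Hence $E\exp(\lambda\langle h_b,h_b'\rangle)\le e^{1/2}$ for $0\le\lambda\le n$. The integrand in \eqref{eq:chi} vanishes unless $\mathcal E_b=\mathcal E_b'$, so each term is at most $C/D^2$. Meanwhile \eqref{eq:gap} is at least $cD/\ell(n)^3$.

\textbf{Conclusion.} Use the construction with the larger lower bound on $\kl PU$. The sum \eqref{eq:chi} is $O(D^{-1/4})$, so Pinsker's inequality gives the total variation bound for large $D$. Any test between $U^{\otimes n}$ and $\bar P_n$ then has error probabilities summing to at least $9/10$. An estimator with error below half the gap would give a correct test, which proves (a).

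For (b), the number of draws from the second component exceeds $n$ with probability at most $1/10$. Outside this event, the sample can be simulated from $n$ draws of $P$. The same simulation applied to uniform draws produces $U^{\otimes N}$. So the two laws of the sample are within $1/5$ in total variation, and one of the two error probabilities is at least $2/5$. Finally, $\kl UP\ge\kl PU/C_1$ by Lemma~\ref{lem:metric}. \qed

\subsection{Proof of Proposition~\ref{prop:dob}}

We use the following covariance bound (F\"ollmer, 1982; Georgii, 2011, Chapter~8). Suppose changing coordinate $k$ changes the conditional law of coordinate $l$, given all the others, by at most $Q_{kl}$ in total variation. If $Q$ is symmetric with row sums less than one, then for bounded $f,g$,
\[
|\operatorname{Cov}(f,g)|\le\frac14\sum_{k,l}\osc_kf\,\{(I-Q)^{-1}\}_{kl}\,\osc_lg .
\]
A log density ratio with oscillation $\delta$ gives total variation at most $\delta/4$. So $Q=\bar\Psi/4$, where $\bar\Psi=(\bar\psi_{kl})$, is admissible for any log density whose mixed differences are bounded by $\bar\Psi$.

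Fix $i,j,x_R$ and values $x_i,x_i',x_j,x_j'$, and let $T$ be the remaining coordinates. For $(s,t)\in[0,1]^2$, let $H_{s,t}(x_T)$ interpolate bilinearly between the four corresponding values of $\log p$. Its mixed differences are bounded by $\bar\Psi$. The log odds ratio is the integral over $[0,1]^2$ of
\[
\partial_s\partial_t\log\int e^{H_{s,t}}=E(\partial_s\partial_tH)+\operatorname{Cov}(\partial_sH,\partial_tH),
\]
where moments are under the density proportional to $e^{H_{s,t}}$. We have $|\partial_s\partial_tH|\le\bar\psi_{ij}$, $\osc_k\partial_sH\le\bar\psi_{ik}$ and $\osc_l\partial_tH\le\bar\psi_{jl}$. So $\psi_{ij}$ is at most the $(i,j)$ entry of $\bar\Psi+\frac14\bar\Psi(I-\bar\Psi/4)^{-1}\bar\Psi$. The row sums of this matrix are at most $\gamma/(1-\gamma/4)$. \qed

\subsection{Proof of Proposition~\ref{prop:loss}}

Sums over $x$ run over the data. Since $t\mapsto\max(0,t-\rho)$ is $1$-Lipschitz, the change in the loss is at most
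\[
\sum_x\Big|\log\frac{\hat p(x)}{p_o(x)}\Big|=2\sum_x\Big(\log\frac{\hat p(x)}{p_o(x)}\Big)_++\sum_x\log\frac{p_o(x)}{\hat p(x)}.
\]
There are at most $\exp(2C_2N\eta_n)$ candidate mixtures $g$, and each has $E_{P_o}\max(1,g/p_o)\le2$. By Markov's inequality and a union bound, the first sum on the right is at most $CN\eta_n$, except with probability $e^{-N}$.

Choose $G_k\in\Net_n$ with $\kl{P_{ok}}{G_k}\le C_2\eta_n$, and a candidate $g_*$ containing all of them. Then $K_{\max}g_*\ge\sum_k\pi_{ok}g_k$. The map $(p,g)\mapsto p(p/g)^{1/C_1}$ is jointly convex, so \eqref{eq:mgf} gives
\[
E_{P_o}(p_o/g_*)^{1/C_1}\le K_{\max}^{1/C_1}e^{C_2\eta_n}.
\]
The likelihood of $\hat p$ is at least that of $g_*$. By Markov's inequality, the second sum is therefore at most $N(\log K_{\max}+C\eta_n)$, except with probability $e^{-N}$. \qed

\end{document}
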